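# A SIMPLER PROOF OF THE OPTIMALITY-GAP THEOREM FOR DEEP ASSORTMENT OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deep Assortment Optimization (DAO) trains a generator on the Lovász extension of a reward function and rounds its output to an assortment. Its main theorem bounds the optimality gap when the training and approximation errors total at most $\varepsilon$. After correcting one reversed inequality in the hypotheses, we prove this theorem by a single use of Markov's inequality. At confidence $1-\delta$ we obtain the gap $\min\{\varepsilon/\delta,D\}$, where $D$ is the range of the reward. This implies the original bound and is best possible under these hypotheses. We also show that the companion convergence theorem is false as stated, and give an elementary proof of a repaired version. The repair assumes weight decay, smooth neurons, a regular initialization, suitable step sizes, and stability of the subgradient along the run.

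## 1 INTRODUCTION

Assortment optimization asks which items a seller should offer when customers choose according to a given choice model. The DAO paper (Anonymous, n.d.) addresses arbitrary choice models. It extends the reward to the unit cube, trains a neural generator on the extension, and rounds a generated point.

The method comes with two guarantees. The main one, Theorem 5.2 of that paper, says that a well-trained generator yields a nearly optimal assortment with high probability. Its proof centers the loss at its mean and applies Hoeffding's inequality. The other, Theorem 5.1, concerns the convergence of training at infinite width. Its proof imports a descent inequality from Nitanda et al. (2022) and then argues with metric slopes in Wasserstein space.

This paper makes three contributions.

First, we remove the concentration inequality from the proof of the main theorem. Measured from the optimum, the loss is a nonnegative random variable that dominates the rounding gap and has mean at most $\varepsilon$. Markov's inequality therefore suffices, and it gives the sharp bound (Theorem 3, proved in Appendix A.3). We change only the direction of one hypothesis, to the direction that the original proof uses.

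Second, we show that the convergence theorem cannot be proved at its stated strength, because it has a two-item counterexample. We prove its conclusions under Assumption 1 and the step-size conditions of Theorem 1. The proof uses a change of variables and textbook facts about the heat equation.

Third, we carry the proof of the main theorem over to capacity constraints. This needs a sufficiently large penalty and rounding restricted to feasible sets.

### 1.1 Literature Review

**Extensions and rounding.** The extension and its threshold formula go back to Lovász (1983). Karalias et al. (2022) treat such extensions as expectations over sets and round to the best set in the support. Karalias & Loukas (2020) use Markov's inequality to turn a small expected nonnegative cost into a guarantee for a sampled solution. Theirs is the closest earlier argument to ours. What we add is that their idea, applied to the excess over the optimum, yields the whole DAO bound and its sharp form. Yang et al. (2026) propose a related method based on interacting particles and entropic-risk pooling, which we do not analyze.

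**Stationarity of Langevin algorithms.** Nitanda et al. (2022) analyze the discrete mean-field dynamics through the Fokker–Planck equation of a continuous interpolation, following Vempala & Wibisono (2019). For a linear objective, Balasubramanian et al. (2022) obtain the $O(T^{-1/2})$ Fisher information rate by the same method. Chewi & Wibisono (2026) bound the Fisher information at the iterates of a different algorithm, the proximal sampler.

We split each iteration into a gradient step and a heat step, as in Wibisono (2018). Mou et al. (2019) also use a splitting to control Fisher information at grid points. The device we add is a correction to the free energy that makes the two half-steps telescope. Random stopping is from Ghadimi & Lan (2013), and our treatment of limit points follows a standard argument for gradient methods (Bertsekas & Tsitsiklis, 2000).

## 2 PRELIMINARIES

### 2.1 Assortment Optimization

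Each assortment $S\subseteq[n]$ has a reward $r(S)$, with $r(\varnothing)=0$ and $|r(S)|\le M$. Let $S^*$ maximize $r$, and put
$$f=-r,\qquad D=\max_S r(S)-\min_S r(S)\le 2M.$$
When rewards are nonnegative, as expected revenues are, $D\le M$.

### 2.2 Lovász Extension

For $x\in[0,1]^n$, let $\pi$ sort the coordinates in nonincreasing order. The sets $S_k(x)=\{\pi(1),\dots,\pi(k)\}$, for $0\le k\le n$, form the *chain* of $x$. The Lovász extension is
$$\phi(x)=\int_0^1 f(\{i:x_i\ge u\})\,du. \tag{1}$$
Every set in this integral belongs to the chain, however ties are broken. Also $\phi(\mathbf 1_S)=f(S)$.

On the region sorted by $\pi$, the function $\phi$ is linear, and the coefficient of $x_{\pi(k)}$ is $f(S_k)-f(S_{k-1})$. Let $a(x)$ be the average of these coefficient vectors over all permutations that sort $x$. It is bounded, and it is the mean of DAO's stochastic subgradient under uniform tie-breaking.

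## 3 THE DAO ALGORITHM

A generator $g_\theta:\mathbb R^d\to[0,1]^n$ receives a standard Gaussian seed $z$. DAO applies noisy gradient descent with weight decay to
$$\Phi(\theta)=\mathbb E\,\phi(g_\theta(z)).$$
Given the trained parameter $\hat\theta$, it draws $x=g_{\hat\theta}(z)$. It returns a set $\hat S(x)$ of largest reward in the chain of $x$.

## 4 PERFORMANCE GUARANTEES

The two parts of this section are independent. In particular, the convergence theorem does not bound the training error that appears in the main theorem.

### 4.1 Algorithmic Convergence

At infinite width, the generator is an average of neurons $\psi(w,z)\in[0,1]^n$ over a law $\mu$ for the parameter $w\in\mathbb R^p$. Define
$$g_\mu(z)=\int\psi(w,z)\,\mu(dw),\qquad F(\mu)=\mathbb E\,\phi(g_\mu(z)),$$
$$U_\mu(w)=\mathbb E\langle a(g_\mu(z)),\psi(w,z)\rangle,\qquad V_\mu(w)=U_\mu(w)+\tfrac\lambda2|w|^2.$$
Here $U_\mu$ serves as the first variation of $F$, and $\lambda$ is the weight-decay rate. With independent standard Gaussians $\xi_t$, the dynamics are
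$$w_{t+1}=w_t-\eta_t\nabla V_{\mu_t}(w_t)+\sqrt{2\tau\eta_t}\,\xi_t,\qquad \mu_t=\operatorname{Law}(w_t). \tag{2}$$
Let $p_\mu\propto e^{-V_\mu/\tau}$. A *fixed point* is a law with $\mu=p_\mu$. Stationarity is measured by
$$\mathcal I(\mu)=\int|\nabla\log(\mu/p_\mu)|^2\,d\mu.$$

**Assumption 1.**

1. We have $\lambda,\tau>0$. The law $\mu_0$ has finite second moment, entropy and Fisher information.
2. Some function $m(z)\ge1$ with $\mathbb E\,m^2<\infty$ bounds both the operator norm of $D_w\psi(w,z)$ and its Lipschitz constant in $w$.
3. For every iterate $\mu_t$ and every law $\mu$,
$$\mathbb E\big[m(z)\,|a(g_\mu(z))-a(g_{\mu_t}(z))|\big]\le C_0\sup_z\frac{|g_\mu(z)-g_{\mu_t}(z)|}{m(z)}.$$

Condition 2 holds for sigmoid neurons whose input features have a finite fourth moment.

Condition 3 is automatic if $\phi$ is replaced by a function with Lipschitz gradient $a=\nabla\phi$, and Theorem 1 covers that replacement too. A smooth loss of this kind is what Lemma 1 of Nitanda et al. (2022) requires.

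For the Lovász extension, condition 3 holds when near-ties are rare. Let $\gamma_t(z)$ be the least distance between two coordinates of $g_{\mu_t}(z)$. It suffices that $\mathbb E[m\,\mathbf 1\{\gamma_t\le sm\}]\le C_1s$ for all $t$ and all $s>0$. Indeed, a perturbation of size $sm$ changes the bounded vector $a$ only when $\gamma_t\le2sm$. This is a condition on the run, and we do not verify it for particular choice models.

**Theorem 1 (Convergence).** *Under Assumption 1 there are constants $\bar\eta,C>0$, depending only on $\phi$, the dimensions and the data in that assumption, with the following property. If the steps are positive and nonincreasing with $\eta_0\le\bar\eta$, then $\{\mu_t\}$ is tight and*
$$\sum_{t<T}\eta_t\,\mathcal I(\mu_t)\le C\Big(1+\sum_{t<T}\eta_t^2\Big). \tag{3}$$

*(a) If $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, every weak subsequential limit of $\mu_t$ is a fixed point.*

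*(b) If $\eta_t=T^{-1/2}\le\bar\eta$ and $C_0$ does not depend on $T$, then $\mathbb E\,\mathcal I(\mu_{\tilde t})=O(T^{-1/2})$ for $\tilde t$ uniform on $\{0,\dots,T-1\}$. The same rate holds if $\mu_{\tilde t}$ is advanced by a partial step of uniformly random length in $(0,\eta_{\tilde t}]$.*

The last sentence covers the continuous stopping time used in the DAO paper.

Some restrictions are unavoidable. Take $r\equiv0$. Without weight decay, (2) is a Gaussian random walk and is not tight. With weight decay and a small constant step $\eta$, its limit has variance $\tau/(\lambda-\eta\lambda^2/2)$ in each coordinate, whereas the fixed point has variance $\tau/\lambda$. The next result shows that condition 3 cannot be dropped either.

**Proposition 2 (Failure without stability).** *There is a two-item instance, with bounded smooth Lipschitz neurons satisfying condition 2, such that for all $\lambda,\tau>0$ no fixed point exists and $\inf_\mu\mathcal I(\mu)>0$.*

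These neurons satisfy the hypotheses of Theorem 5.1 of the DAO paper, so that theorem is false as stated.

### 4.2 Optimality Gap

We now state the main theorem. It holds for any family of measurable generators.

**Theorem 3 (Optimality gap).** *Suppose that*
$$\Phi(\hat\theta)\le\inf_\theta\Phi(\theta)+\varepsilon_{\rm opt},\qquad \inf_\theta\Phi(\theta)\le\phi(\mathbf 1_{S^*})+\varepsilon_{\rm approx}, \tag{4}$$
*and put $\varepsilon=\varepsilon_{\rm opt}+\varepsilon_{\rm approx}$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, the point $x=g_{\hat\theta}(z)$ satisfies*
$$r(S^*)-r(\hat S(x))\ \le\ \phi(x)-\phi(\mathbf 1_{S^*})\ \le\ \min\{\varepsilon/\delta,\,D\}\ \le\ \varepsilon+M\sqrt{2\ln(1/\delta)}. \tag{5}$$

This contains both conclusions of Theorem 5.2 of the DAO paper. The bound $\min\{\varepsilon/\delta,D\}$ tends to zero with $\varepsilon$, which the original bound does not. For nonnegative rewards, the original bound is at least $D$ whenever $\delta\le e^{-1/2}$, and so gives no information in that range.

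The DAO paper prints the second hypothesis as $\inf\Phi\ge\phi(\mathbf 1_{S^*})-\varepsilon_{\rm approx}$. That inequality holds for every family of generators, even with $\varepsilon_{\rm approx}=0$. The first line of the original proof uses (4), so we read the printed form as a slip.

**Proposition 4 (Sharpness).** *With the printed hypothesis in place of the second inequality in (4), the theorem is false. Under (4), for every $0<y<\min\{\varepsilon/\delta,D\}$, there are a two-item instance and a family of measurable generators for which the gap equals $y$ with probability greater than $\delta$.*

## 5 EXTENSION: CAPACITY CONSTRAINTS

Fix a capacity $K\le n$, and let $S_K^*$ be optimal among sets of size at most $K$. Let $G$ be the largest absolute change in $r$ caused by adding one item. DAO uses the penalized loss
$$\phi_\beta(x)=\phi(x)+\beta\sum_{k>K}x_{\pi(k)}.$$
Let $\hat S_K(x)$ be the best of $S_0(x),\dots,S_K(x)$. This set is always feasible.

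**Corollary 5.** *Let $\beta\ge G$. Then $\min\phi_\beta=f(S_K^*)$. If $\mathbb E\,\phi_\beta(x)\le f(S_K^*)+\varepsilon$ for a random point $x$, then for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$r(S_K^*)-r(\hat S_K(x))\le\min\{\varepsilon/\delta,D\}.$$

## REFERENCES

Anonymous. Deep assortment optimization. Manuscript under double-blind review, n.d.

K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim, and M. Zhang. Towards a theory of non-log-concave sampling: First-order stationarity guarantees for Langevin Monte Carlo. arXiv:2202.05214, 2022.

A. R. Barron. Entropy and the central limit theorem. *Annals of Probability*, 14:336–342, 1986.

D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization*, 10:627–642, 2000.

S. Chewi and A. Wibisono. Complexity of non-log-concave sampling in Fisher information. arXiv:2605.15859, 2026.

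S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23:2341–2368, 2013.

L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 97:1061–1083, 1975.

R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *Journal of Statistical Physics*, 46:1159–1194, 1987.

N. Karalias and A. Loukas. Erdős goes neural: An unsupervised learning framework for combinatorial optimization on graphs. In *NeurIPS*, 2020.

N. Karalias, J. Robinson, A. Loukas, and S. Jegelka. Neural set function extensions: Learning with discrete functions in high dimensions. In *NeurIPS*, 2022.

L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pp. 235–257. Springer, 1983.

W. Mou, N. Flammarion, M. J. Wainwright, and P. L. Bartlett. Improved bounds for discretization of Langevin diffusions: Near-optimal rates without convexity. arXiv:1907.11331, 2019.

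A. Nitanda, D. Wu, and T. Suzuki. Convex analysis of the mean field Langevin dynamics. In *AISTATS*, 2022.

A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2:101–112, 1959.

S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. In *NeurIPS*, 2019.

A. Wibisono. Sampling as optimization in the space of measures: The Langevin dynamics as a composite optimization problem. In *COLT*, 2018.

Z. Yang, J. Liang, Z. Wang, Y. An, R. Gao, and S. Li. Neural assortment optimization. Optimization Online, June 2026.

## A PROOFS

### A.1 Proof of Theorem 1

We first analyze one step for a fixed potential $V$ whose gradient $b=\nabla V$ is $L$-Lipschitz. For a density $q$ with score $u=\nabla\log q$, write
$$H=\int q\log q,\qquad \mathcal E=\int Vq+H,$$
$$J=\int|u|^2q,\qquad B=\int|b|^2q,\qquad I=\int|u+b|^2q.$$
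Expanding the square gives
$$-\int\langle u,b\rangle q=\tfrac12(J+B-I). \tag{6}$$

We use the following classical facts (Stam, 1959; Barron, 1986). Let $\rho_0$ have finite second moment, and put $\rho_s=\rho_0*\mathcal N(0,2s\,\mathrm{Id})$. For $s>0$:

- The density $\rho_s$ solves the heat equation, and $H(\rho_s)\le H(\rho_0)$.
- The Fisher information $J(\rho_s)$ is finite and nonincreasing.
- De Bruijn's identity holds: $\frac{d}{ds}H(\rho_s)=-J(\rho_s)$.

Integrating the heat equation by parts gives $\frac{d}{ds}\int k\rho_s=-\int\langle\nabla k,\nabla\rho_s\rangle$ for every locally Lipschitz $k$ whose gradient grows at most linearly.

**Lemma 6.** *Let $X\sim\mu$ have finite second moment, entropy and Fisher information, and let $0<\eta\le1/(2L)$. Let $\mu^+$ be the law of $X-\eta b(X)+\sqrt{2\eta}\,\xi$, with $\xi$ an independent standard Gaussian. Then*
$$\mathcal E(\mu^+)+\tfrac\eta2J(\mu^+)\le\mathcal E(\mu)+\tfrac\eta2J(\mu)-\tfrac\eta2I(\mu)+O(\eta^2).$$
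*The implied constant depends only on $L$, $p$ and an upper bound for $B(\mu)$.*

*Proof.* **Gradient step.** Let $\rho_0$ be the law of $Y=X-\eta b(X)$. The map $X\mapsto Y$ is a bi-Lipschitz bijection. Change variables and use $-\log(1-y)\le y+y^2$ for $|y|\le\frac12$:
$$H(\rho_0)=H(\mu)-\mathbb E\log\det(\mathrm{Id}-\eta\nabla b(X))\le H(\mu)+\eta\,\mathbb E\operatorname{div}b(X)+pL^2\eta^2.$$
After integration by parts, $\mathbb E\operatorname{div}b(X)$ is the quantity (6) at $\mu$. Since $b$ is Lipschitz,
$$\mathbb E V(Y)\le\mathbb E V(X)-\eta B(\mu)+O(\eta^2),\qquad B(\rho_0)\le(1+\eta L)^2B(\mu).$$
Together these give
$$\mathcal E(\rho_0)+\tfrac\eta2B(\rho_0)\le\mathcal E(\mu)+\tfrac\eta2\big(J(\mu)-I(\mu)\big)+O(\eta^2). \tag{7}$$

**Heat step.** Follow $\rho_s$ up to $\rho_\eta=\mu^+$. Along this path $\sqrt{B(\rho_s)}\le\sqrt{B(\rho_0)}+L\sqrt{2p\eta}$, so $B=O(1)$. By (6) and the facts above,
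$$\mathcal E'=\tfrac12(B-J-I),\qquad B'\le2L\int|b|\,|u|\,\rho_s\le3LB+LI,$$
where the last step uses $|u|\le|b|+|u+b|$. As $\eta L\le1$, it follows that
$$\frac{d}{ds}\Big[\mathcal E+\frac{\eta-s}{2}B\Big]\le-\tfrac12J(\rho_s)+O(\eta)\le-\tfrac12J(\mu^+)+O(\eta).$$
Integrate over $[s_0,\eta]$ and let $s_0\downarrow0$, using $H(\rho_{s_0})\le H(\rho_0)$. This yields
$$\mathcal E(\mu^+)+\tfrac\eta2J(\mu^+)\le\mathcal E(\rho_0)+\tfrac\eta2B(\rho_0)+O(\eta^2).$$
Combining with (7) proves the lemma. □

*Proof of Theorem 1.* Replacing $(\phi,\lambda,\eta_t)$ by $(\phi/\tau,\lambda/\tau,\tau\eta_t)$ leaves (2) and $\mathcal I$ unchanged, so we may take $\tau=1$. By condition 2, $\nabla U_\mu$ is bounded and Lipschitz, uniformly in $\mu$. Choose a common Lipschitz constant $L\ge\lambda$ for the gradients $\nabla V_\mu$, and set $\bar\eta=1/(2L)$.

**Tightness.** Convexity of $|\cdot|^2$ gives
$$\mathbb E|w_{t+1}|^2\le(1-\lambda\eta_t)\,\mathbb E|w_t|^2+C\eta_t.$$
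Hence the second moments are bounded, and $\{\mu_t\}$ is tight.

**Descent.** Let $q$ be the law after a step of length $s\le\eta_t$ from $\mu_t$. Taylor-expand $\psi$. The noise has mean zero, so
$$|g_q(z)-g_{\mu_t}(z)|\le Cs\,m(z). \tag{8}$$

Along any segment, two coordinates are tied either throughout or at no more than one point. The derivative of $\phi$ along the segment is therefore given by $a$, except at finitely many points. With $\mu^v=(1-v)\mu_t+v\mu_{t+1}$,
$$F(\mu_{t+1})-F(\mu_t)-\int U_{\mu_t}\,d(\mu_{t+1}-\mu_t)=\int_0^1\mathbb E\big\langle a(g_{\mu^v})-a(g_{\mu_t}),\,g_{\mu_{t+1}}-g_{\mu_t}\big\rangle\,dv.$$
By (8) and condition 3, the right side is $O(\eta_t^2)$. Now put
$$A_t=F(\mu_t)+\tfrac\lambda2\mathbb E|w_t|^2+H(\mu_t)+\tfrac{\eta_t}2J(\mu_t).$$
Apply Lemma 6 with $V=V_{\mu_t}$, for which $I(\mu_t)=\mathcal I(\mu_t)$. Since $\eta_{t+1}\le\eta_t$,
$$A_{t+1}\le A_t-\tfrac{\eta_t}2\mathcal I(\mu_t)+C\eta_t^2.$$
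The sequence $A_t$ is bounded below, because $F$ is bounded and a second-moment bound gives a lower bound on $H$. Summing proves (3), and with it the first claim of (b).

**Limit points.** Suppose $\mu_{t_k}\to\mu^*$ weakly. By (3), the tails $e_k=\sum_{t\ge t_k}\eta_t\mathcal I(\mu_t)$ tend to zero. Choose $\delta_k>0$ with $\delta_k\to0$ and $e_k/\delta_k\to0$.

Consider the indices $t\ge t_k$ with $\sum_{t_k\le j<t}\eta_j<\delta_k$. Their steps add up to at least $\delta_k$, so one of them, $t_k'$, has $\mathcal I(\mu_{t_k'})\le e_k/\delta_k$. Moreover,
$$\|w_{t_k'}-w_{t_k}\|_{L^2}\le C\delta_k+\sqrt{2p\delta_k},$$
so $\mu_{t_k'}\to\mu^*$ as well.

Weak convergence is uniform over the bounded 1-Lipschitz functions $\psi(\cdot,z)/m(z)$. Condition 3 then gives $\nabla V_{\mu_{t_k'}}-\nabla V_{\mu^*}\to0$ uniformly. For every compactly supported $C^1$ vector field $v$, integration by parts gives
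$$\Big|\int\big(\langle\nabla V_{\mu_t},v\rangle-\operatorname{div}v\big)\,d\mu_t\Big|\le\|v\|_\infty\sqrt{\mathcal I(\mu_t)}.$$
Pass to the limit along $t_k'$, taking $v=e^{V_{\mu^*}}v_0$ with $v_0$ smooth and compactly supported. The result is $\int e^{V_{\mu^*}}\operatorname{div}v_0\,d\mu^*=0$. Thus $e^{V_{\mu^*}}\mu^*$ is a multiple of Lebesgue measure, which proves (a).

**Partial steps.** Write $X=w_t$, $b=\nabla V_{\mu_t}$ and $u=\nabla\log\mu_t$. Let $q$ be the law of $X_s=X-sb(X)+\sqrt{2s}\,\xi$, where $0<s\le\eta_t$. For a test field $v$, integrate by parts first in $X$ and then in $\xi$:
$$-\mathbb E\langle v(X_s),u(X)\rangle=\mathbb E\operatorname{div}v(X_s)-\sqrt{s/2}\;\mathbb E\langle v(X_s),\nabla b(X)\xi\rangle.$$
Hence
$$\nabla\log q(X_s)=\mathbb E\big[u(X)-\sqrt{s/2}\,\nabla b(X)\xi\,\big|\,X_s\big].$$
By (8), condition 3 and the Lipschitz bound on $b$, we have $\|\nabla V_q(X_s)-b(X)\|_{L^2}\le C\sqrt s$. Jensen's inequality now gives $\sqrt{\mathcal I(q)}\le\sqrt{\mathcal I(\mu_t)}+C\sqrt s$, which completes (b). □

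### A.2 Proof of Proposition 2

Take $r(\{1\})=1$, $r(\{2\})=0$ and $r(\{1,2\})=3$. These are the revenues when both items have price 3 and the three assortments lead to a purchase with probabilities $1/3$, $0$ and $1$.

Let the input features vanish, so that $\psi(w,z)=(\sigma(w_1),\sigma(w_2))$. Here $\sigma$ is the logistic function and $w_1,w_2$ are the biases. Write $\Delta(\mu)=\int(\sigma(w_1)-\sigma(w_2))\,d\mu$.

Let $\ell(y)$ be the mean of $\sigma(v)$ under the density proportional to $\exp((y\sigma(v)-\lambda v^2/2)/\tau)$. Its derivative is $\operatorname{Var}(\sigma(v))/\tau>0$, so $c=\ell(2)-\ell(1)$ is positive. There are three cases.

| $\Delta(\mu)$ | $-a(g_\mu)$ | $\Delta(p_\mu)$ |
|---|---|---|
| positive | $(1,2)$ | $-c$ |
| zero | $(2,1)$ | $c$ |
| negative | $(3,0)$ | $\ell(3)-\ell(0)\ge c$ |

In every case $|\Delta(\mu)-\Delta(p_\mu)|\ge c$, so there is no fixed point.

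Each of the three possible densities $p_\mu$ is a Gaussian density times a factor bounded above and away from zero. Such a density satisfies the log-Sobolev inequality $\mathrm{KL}(\mu\|p_\mu)\le C\,\mathcal I(\mu)$ (Gross, 1975; Holley & Stroock, 1987). Pinsker's inequality then gives
$$c^2\le\|\mu-p_\mu\|_{L^1}^2\le2\,\mathrm{KL}(\mu\|p_\mu)\le2C\,\mathcal I(\mu).\qquad\square$$

### A.3 Proof of Theorem 3

Put $Y=\phi(x)-\phi(\mathbf 1_{S^*})$. By (1),
$$Y=\int_0^1\big[r(S^*)-r(\{i:x_i\ge u\})\big]\,du.$$
This is an average of the gaps of sets in the chain, and $\hat S(x)$ has the smallest such gap. Therefore
$$0\le r(S^*)-r(\hat S(x))\le Y\le D.$$
By (4), $\mathbb EY\le\varepsilon$. Markov's inequality gives $Y\le\varepsilon/\delta$ with probability at least $1-\delta$. (If $\varepsilon=0$, then $Y=0$ almost surely.) This proves the first two inequalities in (5).

For the third, a minimum is at most a weighted average:
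$$\min\{\varepsilon/\delta,D\}\le\delta\cdot\frac\varepsilon\delta+(1-\delta)D\le\varepsilon+2M(1-\delta).$$
Finally, $2(1-\delta)^2=\int_\delta^1 4(1-u)\,du\le\int_\delta^1\frac{du}{u}=\ln(1/\delta)$. □

### A.4 Proof of Proposition 4

For $0<y<D$, take $r(\{1\})=D$ and $r(\{2\})=r(\{1,2\})=D-y$. At $x=\mathbf 1_{\{2\}}$, both the rounding gap and $\phi(x)-\phi(\mathbf 1_{S^*})$ equal $y$. At $x=\mathbf 1_{\{1\}}$, both vanish.

First let the family consist of the constant generator $\mathbf 1_{\{2\}}$. The printed hypotheses hold with both errors zero, yet the gap is always $y$. This exceeds $M\sqrt{2\ln(1/\delta)}$ when $\delta$ is close to 1.

For sharpness, put $q=\min\{1,\varepsilon/y\}$, so that $q>\delta$. Let $g_{\hat\theta}$ output $\mathbf 1_{\{2\}}$ with probability $q$ and $\mathbf 1_{\{1\}}$ otherwise. Let the family also contain the constant generator $\mathbf 1_{\{1\}}$. Then (4) holds with $\varepsilon_{\rm approx}=0$ and $\varepsilon_{\rm opt}=\varepsilon$, and the gap is $y$ with probability $q$. □

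### A.5 Proof of Corollary 5

Removing one item lowers the reward by at most $G\le\beta$. So for every $k$,
$$r(\hat S_K(x))\ge r(S_k(x))-\beta(k-K)_+.$$
Average this over the level sets of $x$, using
$$\int_0^1(|\{i:x_i\ge u\}|-K)_+\,du=\sum_{k>K}x_{\pi(k)}.$$
We obtain $r(\hat S_K(x))\ge-\phi_\beta(x)$. Hence $Y=\phi_\beta(x)-f(S_K^*)$ satisfies
$$0\le r(S_K^*)-r(\hat S_K(x))\le Y.$$
Since $Y=0$ at $x=\mathbf 1_{S_K^*}$, the minimum of $\phi_\beta$ is $f(S_K^*)$. Markov's inequality applied to $Y$, together with the fact that no gap exceeds $D$, gives the remaining claim. □
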